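# Gaussian Noise Lowers the Critical Hölder Exponent of Markovian SGD to 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time bounds for SGD under the Polyak–Łojasiewicz (PŁ) condition with Markovian and martingale noise assume Lipschitz sample gradients, and they treat the martingale noise as a cost. We show that this noise can replace most of the Lipschitz assumption. Let the objective be smooth and the sample gradients only $\beta$-Hölder. Without martingale noise, the suboptimality can stay above a multiple of $k^{-2\beta}$ on every sample path. With Gaussian noise of any fixed positive variance, the worst-case rate is $k^{-\min\{1,4\beta\}}$ up to a logarithm, so the usual rate holds exactly when $\beta\ge 1/4$. For $\beta<1/4$, Gaussian noise of growing variance attains $k^{-(1+2\beta)/(2-2\beta)}$, and no sequence of independent symmetric perturbations improves this exponent. In particular, merely measurable sample gradients allow the rate $k^{-1/2}$, again up to a logarithm. The upper bounds hold with high probability, uniformly in time, under the ABC growth condition.

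## 1. Introduction

Consider minimizing $f:\mathbb R^d\to\mathbb R$ by the stochastic gradient descent (SGD) recursion
$$x_{k+1}=x_k-\alpha_k\big(g(x_k,Z_k)+M_{k+1}\big).\tag{1.1}$$
Here $\{Z_k\}$ is a Markov chain, the stationary mean of $g(x,\cdot)$ is $\nabla f(x)$, and $\{M_k\}$ is additional noise. Write $\Delta(x)=f(x)-\inf f$ and $\Delta_k=\Delta(x_k)$. We study smooth objectives satisfying the PŁ condition [11]
$$\|\nabla f(x)\|^2\ge 2\mu\Delta(x).\tag{1.2}$$
For martingale difference noise $\{M_k\}$, Kar, Chandak, Singh, Moulines, Bhatnagar and Bambos [10] proved that $\Delta_k=O(\log(k/\delta)/k)$ for all $k$, with probability $1-\delta$.

Their theorem requires every $g(\cdot,z)$ to be Lipschitz. With independent samples no such condition is needed. With Markovian samples, $x_k$ and $Z_k$ are correlated through the last few steps, and a rough $g$ can turn this correlation into a bias. For $\beta$-Hölder $g$, the Poisson equation method bounds the bias by a multiple of $\alpha_k^\beta$. This is within the statistical error $\alpha_k^{1/2}$ only if $\beta\ge1/2$.

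The model of [10] also contains $M_{k+1}$, which blurs the position of the iterate on the same scale $\alpha_k$. Private training adds such Gaussian noise deliberately [1, 5]. We therefore ask: *how much regularity of the Markovian component can the martingale component replace?*

### 1.1. Our Contributions

- **A doubled exponent.** With Gaussian noise of fixed variance, we prove a uniform-in-time high-probability bound of order $\log(k/\delta)/k+k^{-4\beta}$. The Lipschitz assumption can thus be lowered to Hölder continuity of order $1/4$. Without the noise, order $1/2$ is necessary.
- **Sharpness of $1/4$.** For each $\beta\in(0,1/4)$, one fixed scalar problem has error of order at least $k^{-4\beta}$ at all large times, with probability bounded away from zero.
- **The optimal amount of noise.** For $\beta\in[0,1/4)$, letting the variance grow gives the rate $k^{-(1+2\beta)/(2-2\beta)}$, up to a logarithm. The case $\beta=0$ needs no continuity. The exponent is optimal among all independent symmetric perturbations, with no moment assumption.
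- **A decorrelation estimate.** The upper bounds follow from Lemma 4.2, which controls the conditional bias of a rough Markovian update. It does not use gradient structure.

### 1.2. Related Works

Even [5] gave bounds in expectation for Markovian SGD under the PŁ condition. The high-probability bound of [10] is quadratic in the mixing time. Sarkar, Chakrabartty and Aggarwal [18] made the leading term linear in the mixing time and proved this optimal. All three assume Lipschitz sample gradients. Our stochastic term is also linear in the mixing time.

Hölder updates appear in the asymptotic theory of stochastic approximation [2, 3]. Fort's central limit theorem [6, Assumption A3(d)] requires a Hölder exponent above $1/2$ for the solution of the Poisson equation. Fort, Moulines, Schreck and Vihola [7] prove almost sure convergence for discontinuous updates, assuming that their local oscillation is Hölder on average under the stationary law. We know of no earlier result that reaches the $1/k$ rate from a Hölder bound with exponent below $1/2$ alone, or that identifies the best noise schedule.

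Regularization by noise is well developed for stochastic differential equations. Röckner, Sun and Xie [17] obtain averaging rates with Hölder coefficients when the slow variable carries Brownian noise of order one. In (1.1), this corresponds to $M_{k+1}$ of size $\alpha_k^{-1/2}$, which is too large for SGD to converge.

We borrow several techniques. Freezing coefficients and comparing dyadic time scales follows the stochastic sewing method [12, 4]. Lemma 4.3 is a weighted inequality of Maxwell–Woodroofe type [15], and its splitting into residue classes is also used in [18]. The descent argument uses perturbed iterates [13]. The main lower bound construction is a discrete form of the stochastic Stokes drift of Jansons and Lythe [9].

### 1.3. Outline and Notation

Sections 2 and 3 give the assumptions and results. Section 4 explains the proofs, Section 5 gives two applications, and Section 6 concludes. Complete proofs are in the appendices.

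We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The letter $c$ denotes absolute constants. The letter $\mathfrak c$ and the symbols $\lesssim,\gtrsim,\asymp$ involve constants that may depend on the problem parameters, but never on the time index, the confidence level $\delta$, or the stepsize offset $K_0$.

## 2. Problem Formulation

We run (1.1) from a deterministic $x_0$ with the stepsizes of [10]:
$$\alpha_k=\frac a{t_k},\qquad t_k=k+K_0,\qquad a\ge \frac2\mu,\qquad K_0\ge 2aL.$$

**Assumption 2.1.** The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and (1.2) holds with $0<\mu\le L$.

A standard consequence is $\|\nabla f(x)\|^2\le2L\Delta(x)$.

**Assumption 2.2.** The chain $\{Z_k\}$ takes values in a measurable space and has kernel $p$ and invariant law $\pi$. For some integer $t_{\rm mix}\ge1$,
$$\sup_{z,E}|p^n(E\mid z)-\pi(E)|\le 2^{-\lfloor n/t_{\rm mix}\rfloor}\qquad(n\ge0).$$
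The map $g$ is jointly measurable and $\int g(x,z)\,\pi(dz)=\nabla f(x)$.

**Assumption 2.3 (ABC).** There are $A,B\ge0$ and $C>0$ such that $\|g(x,z)\|^2\le A\|\nabla f(x)\|^2+B\Delta(x)+C$ for all $x,z$.

The next assumption replaces Lipschitz continuity.

**Assumption 2.4.** If $\beta\in(0,1]$, then $\|g(x,z)-g(y,z)\|\le H\|x-y\|^\beta$ for all $z$ and all $\|x-y\|\le1$. If $\beta=0$, nothing is assumed.

This assumption implies its counterpart for every smaller exponent, so it suffices to treat $\beta\le1/4$.

**Assumption 2.5.** We have $M_{k+1}=\sigma_k\xi_{k+1}$, where the $\xi_k$ are i.i.d. $N(0,I_d)$ and independent of the chain. The noise level is $\sigma_k=\sigma t_k^\gamma$, with $\sigma>0$ and $\gamma\in[0,1/4]$.

Let $\mathcal F_k=\sigma(Z_0,\dots,Z_k,\xi_1,\dots,\xi_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

## 3. Results

Define
$$\nu=\min\{1/2,\ 2\beta+\gamma(1-2\beta)\},\qquad \Gamma^2=2(2AL+B)(2\Delta_0+1)+C.$$

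**Theorem 3.1.** *Let Assumptions 2.1–2.5 hold with $\beta\in[0,1/4]$ and $\beta+\gamma>0$. There are constants $\mathfrak c_1,\mathfrak c_2$, depending only on $d,\mu,L,a,A,B,C,H,\beta,\gamma,\sigma,t_{\rm mix},\Delta_0$, with the following property. If $\delta\in(0,1)$ and $K_0\ge\mathfrak c_1(\log(e/\delta))^{1/(1-2\gamma)}$, then with probability at least $1-\delta$, for all $k\ge0$,*
$$\Delta_k\le 2\Delta_0\Big(\frac{K_0}{t_k}\Big)^{\mu a}+c\,\frac{aL}{\mu}\,\frac{(t_{\rm mix}\Gamma^2+d\sigma_k^2)\log(t_k/\delta)}{t_k}+\frac{\mathfrak c_2}{t_k^{2\nu}}.$$

The last term is the squared Markovian bias. We have not optimized its constant, which also depends on $t_{\rm mix}$. Taking $K_0$ at its lower limit gives two special cases.

For constant noise and any $\beta\in(0,1]$,
$$\Delta_k\lesssim \frac{\log(t_k/\delta)}{t_k}+t_k^{-4\beta}.\tag{3.1}$$
For $\beta\in[0,1/4)$, balancing the last two terms of the theorem gives
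$$\gamma=\frac{1-4\beta}{4-4\beta},\qquad \Delta_k\lesssim t_k^{-\frac{1+2\beta}{2-2\beta}}\log(t_k/\delta).\tag{3.2}$$

**Lower bounds.** A *scalar instance* is a pair $(g,\{Z_k\})$ satisfying Assumptions 2.2–2.4 with $d=1$, $f(x)=x^2/2$, $\mu=L=1$ and $t_{\rm mix}=2$. The first lower bound shows that the exponents of Theorem 3.1 are exact.

**Theorem 3.2.** *Let $\beta\in(0,1/4]$ and let Assumption 2.5 hold. There are a scalar instance and $\mathfrak c>0$, both independent of $K_0$, such that for $x_0=0$ and all sufficiently large $k$,*
$$\mathbb P\big(\Delta_k\ge\mathfrak c\,(k^{2\gamma-1}+k^{-2\nu})\big)\ge\mathfrak c.$$

Other symmetric noise distributions and other schedules do not improve the exponent in (3.2).

**Theorem 3.3.** *Let $\beta\in[0,1/4)$. There are $\mathfrak c=\mathfrak c(a,\beta)>0$ and $k_0=k_0(a,\beta,K_0)$ with the following property. Let $M_1,M_2,\dots$ be any independent symmetric real random variables, independent of the chain, and let $k\ge k_0$. Then some scalar instance with $(A,B,C,H)=(2,0,8,5)$ and $x_0=0$ satisfies*
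$$\mathbb P\Big(\Delta_k\ge\mathfrak c\,k^{-\frac{1+2\beta}{2-2\beta}}\Big)\ge\frac1{72}.$$

**Absence of martingale noise.** The last result shows that the improvement is caused by the noise.

**Proposition 3.4.** *Let $\beta\in[0,1/2)$ and $M_k\equiv0$. There is a scalar instance with four states such that, if $x_0=1$ and $\alpha_0^{1-\beta}\le1/192$, then $\Delta_k\ge\alpha_k^{2\beta}/50$ for all $k$, on every sample path.*

At $\beta=1/4$, this instance has error of order at least $k^{-1/2}$, whereas any fixed $\sigma>0$ gives $O(\log(k/\delta)/k)$ for large enough $K_0$. At $\beta=0$, its error does not tend to zero, whereas (3.2) gives $O(k^{-1/2}\log(k/\delta))$.

These lower bounds concern the recursion (1.1) with the stated stepsizes. They do not cover methods that discard samples [14] or hold the iterate fixed over blocks [18].

## 4. Proof Outline

After a truncation, Theorem 3.1 reduces to an estimate for bounded updates on a time window with comparable stepsizes. For a function $\phi(x,z)$, let
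$$[\phi]=\sup_{z,\;x\ne y}\frac{\|\phi(x,z)-\phi(y,z)\|}{\|x-y\|^\beta}.$$

**Local setting.** Let $\beta\in[0,1/4]$, and let $\{Z_j\}$ and $\{\xi_j\}$ be as above. On an interval $I$ of integers, suppose that
$$x_{j+1}=x_j-\alpha_jg(x_j,Z_j)-r_j\xi_{j+1},$$
$$0\le\alpha_j\le\alpha\le\kappa r,\qquad r\le r_j\le2r,\qquad 0<r\le1.$$
Suppose also that $\|g\|\le\Gamma$, that $[g]\le H'$, and that $\bar g=\int g(\cdot,z)\,\pi(dz)$ is $L'$-Lipschitz. Put $h=g-\bar g$.

In this setting, hidden constants depend only on $d,\beta,t_{\rm mix},\Gamma,H',L',\kappa$. The pair $(x_j,Z_j)$ is Markov, and bounds on $\mathbb E_s$ are understood for every starting state $(x_s,Z_s)$. Define
$$P_\rho\phi(x,z)=\mathbb E\phi(x+\rho\xi_1,z),\qquad p\phi(x,z)=\int\phi(x,z')\,p(dz'\mid z),$$
$$\rho_{s,k}^2=\sum_{i=s}^{k-1}r_i^2,\qquad \tau_n=2^{1-\lfloor n/t_{\rm mix}\rfloor},\qquad \eta=\alpha r^{\beta-1},\qquad \ell(n)=(n+1)^{(\beta-1)/2}.$$
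The effect of one gradient step on a smoothed test function is
$$R_j(\phi)=P_{r_j}\phi\big(x_j-\alpha_jg(x_j,Z_j),Z_j\big)-P_{r_j}\phi(x_j,Z_j).$$
The bias is a sum of such effects.

**Lemma 4.1.** *Let $\phi_{j,k}=P_{\rho_{j+1,k}}p^{k-j}h$. For $s\le k$ in $I$,*
$$\mathbb E_sh(x_k,Z_k)=P_{\rho_{s,k}}p^{k-s}h(x_s,Z_s)+\sum_{j=s}^{k-1}\mathbb E_sR_j(\phi_{j,k}).$$
*Moreover, $\|p^nh\|\le\Gamma\tau_n$, $[p^nh]\le H'\tau_n$ and $[\phi_{j,k}]\le H'\tau_{k-j}$.*

Pathwise, $\|R_j(\phi)\|\lesssim[\phi]\eta$. For $r\asymp\alpha$, this is the classical bias bound $\alpha^\beta$. The key lemma gains a second factor $r^\beta$ by conditioning on a more distant past.

**Lemma 4.2.** *For bounded measurable $\phi$ and $s\le j$ in $I$,*
$$\|\mathbb E_sR_j(\phi)\|\lesssim[\phi]\,\eta\,\big(\ell(j-s)+r^\beta\big).\tag{4.1}$$
*Consequently, for $s\le k$ in $I$,*
$$\|\mathbb E_sh(x_k,Z_k)\|\le\Gamma\tau_{k-s}+\mathfrak c\,\eta\,\big(\ell(k-s)+r^\beta\big).\tag{4.2}$$

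To prove it, we freeze the spatial argument of $g$ during the last $m$ steps, so that the Gaussian increments smooth $\phi$ at scale $r\sqrt m$. We then compare $m$ with $2m$. The error in this comparison is a sum of rough Markovian terms, and it is bounded through (4.1) itself. We close the argument by showing that the best constant $\Lambda$ satisfies $\Lambda\le\mathfrak c+\Lambda/2$.

The next lemma converts conditional bias bounds into moment bounds. Let $\mathcal D=\{0,1,2,4,8,\dots\}$.

**Lemma 4.3.** *Let $X_0,\dots,X_{k-1}$ be adapted random vectors and $q\ge2$. Suppose that $\|\mathbb E_{j-n}X_j\|_q\le\psi(n)+b_j$ for $0\le n\le j$, where $\psi\ge0$ is nonincreasing and $b_j\ge0$. Then, for deterministic $w_j\ge0$,*
$$\Big\|\sum_jw_jX_j\Big\|_q\le5\sqrt q\,\Psi\Big(\sum_jw_j^2\Big)^{1/2}+2\sum_jw_jb_j,\qquad \Psi=\sum_{n\in\mathcal D,\ n<k}\sqrt{n+1}\,\psi(n).$$

Lemmas 4.2 and 4.3 control a discounted sum $u_k$ of the gradient errors. The points $x_k+u_k$ follow gradient descent with error at most $2L\|u_k\|$, and the PŁ condition completes the proof.

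For Theorems 3.2 and 3.3, the chain applies a wave with a random phase, followed at the next step by the same wave shifted by a quarter period. A wave of frequency $\lambda$ and amplitude $\lambda^{-\beta}$ creates a bias of order $\alpha\lambda^{1-2\beta}$. The noise suppresses it only when $\lambda\gg1/r$. Taking $\lambda\asymp1/r$ gives the bias $\eta r^\beta$ of (4.2).

## 5. Applications

### 5.1. Token Algorithm with Masked Local Gradients

Let $f=\frac1N\sum_{i=1}^Nf_i$ be $\mu$-PŁ, with each $f_i$ bounded below and $L$-smooth. A token visits the nodes of a network along an irreducible aperiodic chain with uniform invariant law. As in function sharing [8], neighbours hide their gradients with masks $\psi_{ij}=-\psi_{ji}:\mathbb R^d\to\mathbb R^d$. Node $i$ uses
$$g(x,i)=\nabla f_i(x)+\sum_{j\sim i}\psi_{ij}(x).$$

**Corollary 5.1.** *For arbitrary bounded measurable masks, Gaussian noise with $\gamma=1/4$ gives (3.2) with $\beta=0$. If the masks are also $1/4$-Hölder, constant Gaussian noise gives $\Delta_k\lesssim\log(t_k/\delta)/t_k$.*

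*Proof.* The masks cancel in the stationary mean. Assumption 2.3 follows from their boundedness and from $\|\nabla f_i\|^2\le2L\sum_l(f_l-\inf f_l)$, whose right side is $2LN\Delta$ plus a constant. Apply Theorem 3.1. ∎

### 5.2. Robust Regression with Gradient Perturbation

Let $Z_k=(u_k,y_k)$ be a chain with the mixing property of Assumption 2.2, where $\|u_k\|\le1$ and $|y_k|\le1$. Suppose that under $\pi$ the conditional density of $y$ given $u$ is at most $D$. For $\beta\in(0,1)$, let $f$ be the stationary mean of
$$\frac{|\langle u,x\rangle-y|^{1+\beta}}{1+\beta}+\frac\mu2\|x\|^2.$$
The gradient $g$ of this loss satisfies Assumption 2.4, but it is not Lipschitz.

**Corollary 5.2.** *If $\beta\ge1/4$, constant Gaussian noise gives $\Delta_k\lesssim\log(t_k/\delta)/t_k$.*

*Proof.* The objective is $\mu$-strongly convex. It is $(\mu+1+2D)$-smooth because $\mathbb E_\pi[\beta|t-y|^{\beta-1}\mid u]\le1+2D$ for all $t$. Assumption 2.3 follows from $\|g-\nabla f\|\le2(1+\|x\|)$ and $\mu\|x\|\le\|\nabla f(x)\|+1$. ∎

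## 6. Conclusion

Additive Gaussian noise doubles the exponent of the bias caused by rough Markovian sample gradients. This lowers the regularity needed for the $1/k$ rate to Hölder order $1/4$, and no independent symmetric perturbation lowers it further. Below $1/4$, the optimal exponent is attained by noise that grows with time. We leave open the optimal dependence of the bias on the mixing time and dimension, and the case of transition kernels that depend on the iterate.

## Appendix A. Proofs required for Theorem 3.1

### A.1. Proof of Lemma 4.1

Let $h_j=P_{\rho_{j,k}}p^{k-j}h$. Then $h_k=h$, and $h_j=P_{r_j}\phi_{j,k}$ for $j<k$. The operators $P_\rho$ and $p$ commute, and $\xi_{j+1}$ and $Z_{j+1}$ are independent given $\mathcal F_j$. Hence
$$\mathbb E_jh_{j+1}(x_{j+1},Z_{j+1})=h_j\big(x_j-\alpha_jg(x_j,Z_j),Z_j\big)=h_j(x_j,Z_j)+R_j(\phi_{j,k}).$$
Apply $\mathbb E_s$ and sum over $j$ to obtain the identity. The bounds follow from
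$$p^nh(x,z)=\int g(x,z')\,\big(p^n(dz'\mid z)-\pi(dz')\big),$$
since this signed measure has total variation mass at most $\tau_n$, and $P_\rho$ does not increase $[\,\cdot\,]$. ∎

### A.2. Proof of Lemma 4.2

We use Lemma 4.3, whose proof in A.3 is independent of this one. By scaling, assume $[\phi]\le1$.

Derivatives of the Gaussian kernel integrate to zero. Subtracting $\phi(x,z)$ inside the convolution therefore gives $\|D_xP_\rho\phi\|\lesssim\rho^{\beta-1}$ and $\|D_x^2P_\rho\phi\|\lesssim\rho^{\beta-2}$. Put
$$\Phi_\rho(y,v,z)=P_\rho\phi(y-v,z)-P_\rho\phi(y,z).$$
For $\|v\|,\|v'\|\le\alpha\Gamma$, we obtain
$$\|\Phi_\rho(y,v,z)\|\lesssim\alpha\rho^{\beta-1},\tag{A.1}$$
$$\|\Phi_\rho(y,v,z)-\Phi_\rho(y',v',z)\|\lesssim\rho^{\beta-1}\|v-v'\|+\alpha\rho^{\beta-2}\|y-y'\|.\tag{A.2}$$

For $s\le j\le k$, we have $\ell(j-s)\le\ell(k-s)\sqrt{k-j+1}$, and thus
$$\sum_{j=s}^{k-1}\tau_{k-j}\,\ell(j-s)\lesssim\ell(k-s).\tag{A.3}$$
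So (4.2) follows from (4.1) and Lemma 4.1. It remains to prove (4.1).

By (A.1), $\|R_j(\phi)\|\lesssim\eta$, which settles the case $\beta=0$. Let $\beta>0$, and set
$$N=\big\lfloor\varepsilon r^{-2\beta/(1-\beta)}\big\rfloor,$$
where $\varepsilon\in(0,1]$ is a constant chosen below. If $N=0$, then $r^\beta\ge\varepsilon^{(1-\beta)/2}$, and the pathwise bound again suffices. Assume $N\ge1$.

Let $\Lambda$ be the least constant such that
$$\|\mathbb E_sR_j(\phi)\|\le\Lambda\,\eta\,\ell(j-s)\tag{A.4}$$
for all bounded measurable $\phi$ with $[\phi]\le1$, all starting states, and all $s\le j$ in $I$ with $j-s<N$. The pathwise bound shows that $\Lambda<\infty$. Hidden constants in Steps 1 and 2 depend on neither $\Lambda$ nor $\varepsilon$.

**Step 1: the cost of freezing.** For $u\le j$ in $I$, define
$$D_{u,j}=\sum_{i=u}^{j-1}\alpha_i\big(g(x_i,Z_i)-g(x_u,Z_i)\big).$$
We claim that if $m=j-u<N$, then
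$$\mathbb E_u\|D_{u,j}\|\lesssim(1+\Lambda)\,\alpha\sqrt m\,(rm)^\beta+\alpha rm^2.\tag{A.5}$$

Work conditionally on $\mathcal F_u$. Since $\alpha\le\kappa r$, we have
$$\|x_i-x_u\|_2\lesssim rm\qquad(u\le i\le j).\tag{A.6}$$
Hence $\sum_i\alpha_i(\bar g(x_i)-\bar g(x_u))$ contributes at most the last term of (A.5).

The rest is $\sum_{k=u}^{j-1}\alpha_kX_k$, where $X_k=h(x_k,Z_k)-h(x_u,Z_k)$. For $u\le i\le k<j$, Lemma 4.1 gives
$$\mathbb E_iX_k=\big[P_{\rho_{i,k}}p^{k-i}h(x_i,Z_i)-p^{k-i}h(x_u,Z_i)\big]+\sum_{l=i}^{k-1}\mathbb E_iR_l(\phi_{l,k}).$$
The bracket has norm $\lesssim\tau_{k-i}(\|x_i-x_u\|^\beta+\rho_{i,k}^\beta)$. By (A.4) and (A.3), the sum has norm $\lesssim\Lambda\eta\,\ell(k-i)$.

Since $\eta\le\kappa r^\beta$, Lemma 4.3 applies with $q=2$, all $b_j=0$, and
$$\psi(n)=\mathfrak c\big(\tau_n(rm)^\beta+\Lambda r^\beta\ell(n)\big).$$
Because $\beta>0$, the dyadic sum satisfies
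$$\Psi\lesssim(rm)^\beta+\Lambda r^\beta m^{\beta/2}\le(1+\Lambda)(rm)^\beta.$$
This proves (A.5).

**Step 2: comparing dyadic scales.** Fix $s\le j$ in $I$ with $n=j-s+1\le N$. For $s\le u\le j$, put
$$v_u=\alpha_jg(x_u,Z_j),\qquad F_u=\Phi_{r_j}(x_j+D_{u,j},v_u,Z_j).$$
Then $F_j=R_j(\phi)$. Moreover, $x_j+D_{u,j}=y_u-W_u$, where
$$y_u=x_u-\sum_{i=u}^{j-1}\alpha_ig(x_u,Z_i),\qquad W_u=\sum_{i=u}^{j-1}r_i\xi_{i+1}.$$

Let $\mathcal G_u$ be generated by $\mathcal F_u$ and the entire path of the chain. The vector $W_u$ is independent of $\mathcal G_u$. For $s\le u'\le u$, the vectors $y_u,v_u,v_{u'}$ are $\mathcal G_u$-measurable. So is $D_{u',j}-D_{u,j}$, because the terms $g(x_i,Z_i)$ with $i\ge u$ cancel in this difference.

Integrating out $W_u$ gives, with $\rho=\rho_{u,j+1}$,
$$\mathbb E[F_u\mid\mathcal G_u]=\Phi_\rho(y_u,v_u,Z_j),$$
$$\mathbb E[F_{u'}\mid\mathcal G_u]=\Phi_\rho(y_u+D_{u',j}-D_{u,j},v_{u'},Z_j).$$
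Taking $u=s$ and using (A.1), we get $\|\mathbb E_sF_s\|\lesssim\eta\,n^{(\beta-1)/2}$.

Now let $m=j-u+1$ and suppose $j-u'\le2m$. Then $\rho\ge r\sqrt m$, and $\mathbb E_s\|v_u-v_{u'}\|\lesssim\alpha(rm)^\beta$ by (A.6). Inequalities (A.2) and (A.5) yield
$$\begin{aligned}\|\mathbb E_s(F_u-F_{u'})\|&\lesssim\alpha(r\sqrt m)^{\beta-1}(rm)^\beta+\alpha(r\sqrt m)^{\beta-2}\big[(1+\Lambda)\alpha\sqrt m(rm)^\beta+\alpha rm^2\big]\\&\lesssim\eta\big[(1+\Lambda)\,r^\beta m^{(3\beta-1)/2}+r\,m^{1+\beta/2}\big].\end{aligned}$$

Apply this to consecutive terms of $u_l=\max\{s,j+1-2^l\}$, $l\ge0$, until the sequence reaches $s$. The values of $m$ are distinct powers of two below $n$. Since $3\beta<1$, summing gives
$$\|\mathbb E_sR_j(\phi)\|\lesssim\eta\big[n^{(\beta-1)/2}+(1+\Lambda)r^\beta+r\,n^{1+\beta/2}\big].\tag{A.7}$$

**Step 3: absorption.** Since $\beta\le1/4$ and $r\le1$, we have $n\le N\le r^{-2/3}$. Therefore $rn^{1+\beta/2}\le n^{(\beta-1)/2}$. The definition of $N$ also gives $r^\beta\le\varepsilon^{3/8}n^{(\beta-1)/2}$. Thus (A.7) implies
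$$\Lambda\le\mathfrak c+\mathfrak c\,\varepsilon^{3/8}(1+\Lambda).$$
Choose $\varepsilon$ with $\mathfrak c\,\varepsilon^{3/8}\le1/2$. Then $\Lambda\lesssim1$, which proves (4.1) for $j-s<N$.

If $j-s\ge N$, first condition on $\mathcal F_{j-N+1}$. This gives the bound $\Lambda\eta N^{(\beta-1)/2}\lesssim\eta r^\beta$, because $N\ge\frac12\varepsilon r^{-2\beta/(1-\beta)}$. ∎

### A.3. Proof of Lemma 4.3

Rio's inequality [16, Theorem 2.1] states that real martingale differences satisfy
$$\Big\|\sum_iY_i\Big\|_q^2\le(q-1)\sum_i\|Y_i\|_q^2\qquad(q\ge2).\tag{A.8}$$
It extends to vectors with the same constant. Indeed, adjoin an independent $\zeta\sim N(0,I_d)$ to the filtration and use $\|\langle\zeta,Y\rangle\|_q=\|\zeta_1\|_q\|Y\|_q$.

Let $n^+$ be the successor of $n$ in $\mathcal D$, and set $\mathbb E_i=\mathbb E_0$ for $i<0$. Let $N_j$ be the least $n\in\mathcal D$ such that $n\ge j$ or $\psi(n)\le b_j$. Then
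$$X_j=\sum_{n\in\mathcal D}Y_{j,n}+\mathbb E_{j-N_j}X_j,\qquad Y_{j,n}=\mathbf 1_{\{n<N_j\}}\big(\mathbb E_{j-n}X_j-\mathbb E_{j-n^+}X_j\big).$$
If $n<N_j$, then $n<j$ and $b_j<\psi(n)$. Hence $\|Y_{j,n}\|_q\le4\psi(n)$.

Fix $n$. Along each residue class of $j$ modulo $n^+-n$, the $Y_{j,n}$ are martingale differences. There are at most $n+1$ classes, so (A.8) and Cauchy–Schwarz give
$$\Big\|\sum_jw_jY_{j,n}\Big\|_q\le4\sqrt{q(n+1)}\,\psi(n)\Big(\sum_jw_j^2\Big)^{1/2}.$$

The remainder $\mathbb E_{j-N_j}X_j$ has $L^q$ norm at most $\psi(j)+b_j$ if $N_j\ge j$, and at most $2b_j$ otherwise. By monotonicity of $\psi$, we have $(\sum_{j<k}\psi(j)^2)^{1/2}\le\Psi$. Another application of Cauchy–Schwarz completes the proof. ∎

### A.4. Proof of Theorem 3.1

**Truncation.** Let $\bar\Delta=2\Delta_0+1$ and $\chi(x)=\min\{1,(2-\Delta(x)/\bar\Delta)_+\}$. Since $\|\nabla f\|^2\le2L\Delta$, the function $\chi$ is $2\sqrt{L/\bar\Delta}$-Lipschitz. Where $\chi>0$, both $g$ and $\nabla f$ are bounded by $\Gamma$.

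It follows that $\tilde g=\chi g$ satisfies $\|\tilde g\|\le\Gamma$ and $[\tilde g]\lesssim1$. (For $\beta=0$, and for distances above one, use the bound $2\Gamma$.) Its stationary mean $\chi\nabla f$ has Lipschitz constant $\lesssim1$.

Let $\tilde x_j$ solve (1.1) with $\tilde g$ in place of $g$, with the same initial point and noise. Put
$$X_j=\tilde g(\tilde x_j,Z_j)-\chi(\tilde x_j)\nabla f(\tilde x_j).$$

**Conditional bias.** Let $r_j=\alpha_j\sigma_j$. By enlarging $\mathfrak c_1$, we may assume $r_j\le1$. For $0\le n\le\min\{j,t_j/2\}$, the local setting holds on $[j-n,j]$ with $\alpha=2\alpha_j$, $r=r_j$ and $\kappa=2/\sigma$. By (4.2),
$$\|\mathbb E_{j-n}X_j\|\le\Gamma\tau_n+\mathfrak c\,\frac{r_j^\beta}{\sigma_j}\,\ell(n)+\mathfrak c\,\frac{r_j^{2\beta}}{\sigma_j}.\tag{A.9}$$
The last term is $\lesssim t_j^{-2\beta-\gamma(1-2\beta)}\le t_j^{-\nu}$.

If $n+1\ge r_j^{-2/3}$, then $\ell(n)\le r_j^\beta$, so the middle term is at most the last. Otherwise, the middle term is at most $\mathfrak c\,(n+1)^{-1/2}r_j^{2\beta/3}/\sigma_j$. Since $\beta+\gamma>0$,
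$$r_j^{2\beta/3}\sigma_j^{-1}\log^2\big(1+r_j^{-2/3}\big)\to0\quad\text{as }t_j\to\infty.$$
After enlarging $\mathfrak c_1$ again, (A.9) therefore implies
$$\|\mathbb E_{j-n}X_j\|\le\psi(n)+\mathfrak c\,t_j^{-\nu},\qquad\psi(n)=\Gamma\tau_n+\frac{\Gamma}{\sqrt{n+1}\,\log^2(n+2)}.$$
This bound extends to $t_j/2<n\le j$ by the tower property, because $\psi(\lfloor t_j/2\rfloor)\lesssim t_j^{-1/2}\le t_j^{-\nu}$. The corresponding dyadic sum satisfies $\Psi\le c\,\Gamma\sqrt{t_{\rm mix}}$.

**Concentration.** Define $u_0=0$ and
$$u_{k+1}=(1-L\alpha_k)u_k+\alpha_k(X_k+\sigma_k\xi_{k+1}).$$
Then $u_k=\sum_{j<k}w_{j,k}(X_j+\sigma_j\xi_{j+1})$, with the weights of Lemma C.1. That lemma, Lemma 4.3 and the bound $\|\xi_1\|_q\le\sqrt{dq}$ give
$$\|u_k\|_q\le c\sqrt{\frac{q\alpha_k}L}\,\big(\Gamma\sqrt{t_{\rm mix}}+\sigma_k\sqrt d\big)+\mathfrak c\,t_k^{-\nu}.$$

Take $q=2\log(t_k/\delta)\ge2$. By Markov's inequality, $\|u_k\|>e\|u_k\|_q$ has probability at most $\delta^2/t_k^2$. Since $K_0\ge4$, these probabilities sum to at most $\delta$. Thus, with probability at least $1-\delta$, for all $k$,
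$$\|u_k\|^2\le U_k:=c\,\frac aL\,\frac{(t_{\rm mix}\Gamma^2+d\sigma_k^2)\log(t_k/\delta)}{t_k}+\mathfrak c\,t_k^{-2\nu}.\tag{A.10}$$
The sequence $t_kU_k$ is nondecreasing. Since $\nu>0$, the assumed lower bound on $K_0$, with $\mathfrak c_1$ large, ensures that $9L^2U_k/\mu\le1$ for all $k$.

**Descent.** On the event (A.10), we prove by induction that
$$\Delta_k\le2\Delta_0(K_0/t_k)^{\mu a}+9L^2U_k/\mu.\tag{A.11}$$
Suppose this holds before time $k$. Then $\Delta_j\le\bar\Delta$ and $\chi(x_j)=1$ for $j<k$, so $x_j=\tilde x_j$ for $j\le k$. For $j<k$, the points $y_j=x_j+u_j$ satisfy
$$y_{j+1}=y_j-\alpha_j\big(\nabla f(x_j)+Lu_j\big).$$
The direction used here differs from $\nabla f(y_j)$ by at most $2L\|u_j\|$. Smoothness, $L\alpha_j\le1$ and (1.2) give
$$\Delta(y_{j+1})\le\Delta(y_j)-\frac{\alpha_j}2\|\nabla f(y_j)\|^2+2L^2\alpha_j\|u_j\|^2\le(1-\mu\alpha_j)\Delta(y_j)+2L^2\alpha_jU_j.$$
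By Lemma C.1(a), $\Delta(y_k)\le\Delta_0(K_0/t_k)^{\mu a}+4L^2U_k/\mu$. Finally,
$$\Delta_k\le\Delta(y_k)+\|\nabla f(y_k)\|\|u_k\|+\tfrac L2\|u_k\|^2\le2\Delta(y_k)+LU_k.$$
This proves (A.11), and hence the theorem. ∎

## Appendix B. Proofs of the lower bounds

We use the following consequence of Cauchy–Schwarz. If $\mathbb EX\ge b>0$, then
$$\mathbb P(X\ge b/2)\ge\frac{b^2}{4\,\mathbb EX^2}.\tag{B.1}$$

### B.1. Wave instances

Fix frequencies $\lambda_n>0$ and amplitudes $a_n>0$, indexed by a finite or countable set, with $S=\sum_na_n<\infty$. Let the phases $\theta_j^n$, $j\ge-1$, be independent and uniform on the circle. Set $\theta_j=(\theta_j^n)_n$ and $Z_j=(\theta_{j-1},\theta_j)$. Then $p^2(\cdot\mid z)=\pi$. Define
$$\mathsf C(x,\theta)=\sum_na_n\cos(\lambda_nx+\theta^n),\qquad\mathsf S(x,\theta)=\sum_na_n\sin(\lambda_nx+\theta^n),$$
$$g(x,Z_j)=x+\mathsf C(x,\theta_j)+\mathsf S(x,\theta_{j-1}).$$
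The stationary mean of $g$ is $x$, and $g^2\le2x^2+8S^2$.

Let the $M_j$ be independent, symmetric and independent of the phases. Write $\varphi_j(s)=\mathbb E\cos(sM_{j+1})$. For $x_0=0$, we have $x_k=x_k^\circ+X_k$, where
$$x_k^\circ=-\sum_{j<k}w_{j,k}M_{j+1},\qquad X_k=-\sum_{j<k}w_{j,k}\big(\mathsf C(x_j,\theta_j)+\mathsf S(x_j,\theta_{j-1})\big).$$
Note that $x_k^\circ$ is the iterate for the *trivial instance* $g(x,z)=x$, and that $|X_k|\le2S$.

**Lemma B.1.** *We have $X_k=\sum_{j=0}^{k-2}w_{j+1,k}m_j+Y_k$, where $\mathbb EY_k=0$, $\|Y_k\|_2\lesssim Sk^{-1/2}$, and*
$$m_j=\frac{\alpha_j}2\sum_na_n^2\lambda_n\,\varphi_j(\alpha_j\lambda_n)\,Q_{j,n}.$$
*The random factors satisfy $|Q_{j,n}|\le1$ and $1-Q_{j,n}\le\alpha_j^2\lambda_n^2(10S^2+|x_j^\circ|^2)$.*

*Proof.* Let $\mathcal H_j=\sigma(\theta_i,\,i<j;\ M_i,\,i\le j)$ and define $m_j=-\mathbb E[\mathsf S(x_{j+1},\theta_j)\mid\mathcal H_j]$. Both $\mathsf C(x_j,\theta_j)$ and $\mathsf S(x_{j+1},\theta_j)+m_j$ are martingale differences bounded by $2S$, and $\mathsf S(x_0,\theta_{-1})$ is centered. With Lemma C.1(b), this proves the claims about $Y_k$.

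Given $\mathcal H_j$, the angles $\vartheta_n=\lambda_nx_j+\theta_j^n$ are independent and uniform. Put $s_n=\alpha_j\lambda_n$ and $v_j=x_j+\mathsf S(x_j,\theta_{j-1})$. Then
$$\lambda_nx_{j+1}+\theta_j^n=\vartheta_n-s_n\sum_la_l\cos\vartheta_l-s_n(v_j+M_{j+1}).$$

For a uniform angle $\vartheta$, let $J_0(s)=\mathbb E\cos(s\cos\vartheta)$ and $J_1(s)=\mathbb E[\cos\vartheta\,\sin(s\cos\vartheta)]$. By symmetry, $\mathbb Ee^{-is\cos\vartheta}=J_0(s)$ and $\mathbb Ee^{i\vartheta-is\cos\vartheta}=-iJ_1(s)$. Taking imaginary parts gives the formula for $m_j$, with
$$Q_{j,n}=\frac{2J_1(s_na_n)}{s_na_n}\,\cos(s_nv_j)\prod_{l\ne n}J_0(s_na_l).$$

Every factor lies in $[-1,1]$, and such numbers satisfy $1-\prod z_l\le\sum(1-z_l)$. Taylor's formula gives $1-J_0(s)\le s^2/4$ and $1-2J_1(s)/s\le s^2/8$. Hence $1-Q_{j,n}\le s_n^2(S^2/4+v_j^2/2)$. It remains to use $|v_j|\le|x_j^\circ|+3S$. ∎

### B.2. Proof of Theorem 3.2

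By Lemma C.1(c), $x_k^\circ$ is a centered Gaussian with variance $\asymp k^{2\gamma-1}$ for large $k$. If $\nu\ge1/2-\gamma$, the trivial instance proves the theorem.

Suppose that $\nu<1/2-\gamma$, so that $\nu=2\beta+\gamma(1-2\beta)$. Take $\lambda_n=2^n$ and $a_n=\epsilon2^{-n\beta}$ for $n\ge0$, where $\epsilon>0$. Assumption 2.4 holds because
$$\sum_n2^{-n\beta}\min\{2,2^n|x-y|\}\lesssim|x-y|^\beta.$$

For $b>0$, let $\Sigma_b(r)=\sum_{n\ge0}2^{nb}e^{-4^nr^2/2}$. Splitting the sum at $2^n\approx1/r$ shows that $\Sigma_b(r)\lesssim r^{-b}$ for all $r>0$, and that $\Sigma_b(r)\gtrsim r^{-b}$ for $r\le1$. With $r_j=\alpha_j\sigma_j$, Lemma B.1 gives
$$|m_j|\lesssim\epsilon^2\alpha_jr_j^{2\beta-1}\asymp\epsilon^2t_j^{-\nu},$$
$$\mathbb Em_j\ge\frac{\epsilon^2\alpha_j}2\Big[\Sigma_{1-2\beta}(r_j)-\alpha_j^2\big(10S^2+\mathbb E|x_j^\circ|^2\big)\Sigma_{3-2\beta}(r_j)\Big].$$

Here $\alpha_j\le r_j/\sigma$, $S=\epsilon/(1-2^{-\beta})$ and $\mathbb E|x_j^\circ|^2\to0$. Fix $\epsilon$ small in terms of $\beta$ and $\sigma$. Then $\mathbb Em_j\gtrsim t_j^{-\nu}$ for all large $j$.

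The finitely many remaining indices contribute $O(k^{-a})=o(k^{-\nu})$ to $X_k$. By Lemma C.1(c) and $\nu<1/2-\gamma$, for large $k$,
$$\mathbb Ex_k\gtrsim k^{-\nu},\qquad\|x_k\|_2\lesssim k^{-\nu}.$$
The theorem follows from (B.1). ∎

### B.3. Proof of Theorem 3.3

All constants in this proof depend only on $a$ and $\beta$, and $k$ is large in terms of $a,\beta,K_0$. Put
$$\varepsilon=k^{-\frac{1+2\beta}{4-4\beta}},$$
and note that $k^{-1/2}=o(\varepsilon)$. If $\mathbb P(|x_k^\circ|\ge\varepsilon)\ge1/50$, the trivial instance suffices. We therefore assume
$$\mathbb P(|x_k^\circ|\ge\varepsilon)<1/50.\tag{B.2}$$

**The noise must be small.** Let $T_j=\min\{1,w_{j,k}^2M_{j+1}^2/\varepsilon^2\}$. We claim that
$$\sum_{j<k}\mathbb ET_j<8.\tag{B.3}$$
Suppose not. The $T_j$ are independent and lie in $[0,1]$, so Chebyshev's inequality gives $\mathbb P(\sum_jT_j\ge4)\ge1/2$.

Given the magnitudes $|M_j|$, the variable $x_k^\circ$ is a Rademacher sum with some variance $V\ge\varepsilon^2\sum_jT_j$. Its fourth moment is at most $3V^2$. By the Paley–Zygmund inequality, $|x_k^\circ|^2\ge V/4$ with conditional probability at least $3/16$. Hence $\mathbb P(|x_k^\circ|\ge\varepsilon)\ge3/32$, which contradicts (B.2).

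**A frequency that survives the noise.** Take a single wave, with frequency $\lambda=\kappa\sqrt k/\varepsilon$ and amplitude $\lambda^{-\beta}$. The constant $\kappa>0$ is chosen below. Since $\lambda=\kappa k^{3/(4-4\beta)}$, we have
$$1\le\lambda=o(k),\qquad \lambda\varepsilon\ge1,\qquad\lambda^{1-2\beta}/k=\kappa^{1-2\beta}\varepsilon.$$
The instance has the stated constants because $S\le1$ and $\lambda^{-\beta}\min\{2,\lambda t\}\le2t^\beta$.

For $j\le k-2$, let $\omega_j=w_{j+1,k}\alpha_j$, and let $\Omega=\sum_j\omega_j$. Lemma C.1(c) and $a\ge2$ give $\omega_j\lesssim k^{-2}$ and $\Omega\asymp1/k$. Choose $\zeta\in(0,1/2)$, depending only on $a$, such that
$$\sum_{j<\zeta k}\omega_j\le\Omega/10.\tag{B.4}$$

For $j\ge\zeta k$, we have $\alpha_j\lesssim w_{j,k}$. Hence, with constants independent of $\kappa$,
$$1-\varphi_j(\alpha_j\lambda)\le\mathbb E\min\{2,\alpha_j^2\lambda^2M_{j+1}^2\}\lesssim\lambda^2\varepsilon^2\,\mathbb ET_j=\kappa^2k\,\mathbb ET_j.$$
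By (B.3), a small enough $\kappa$ ensures
$$\sum_{j\ge\zeta k}\omega_j\big(1-\varphi_j(\alpha_j\lambda)\big)\le\Omega/10.\tag{B.5}$$

For the same $j$, write $x_k^\circ=\Pi x_j^\circ+Y$, where $\Pi=\prod_{i=j}^{k-1}(1-\alpha_i)$. Here $\Pi\gtrsim1$, so $\Pi\ge\varepsilon$, and $Y$ is symmetric and independent of $x_j^\circ$. Thus
$$\mathbb P(|x_j^\circ|>1)\le2\,\mathbb P(|x_k^\circ|\ge\varepsilon)<1/25.$$
Writing $Q_j$ for the single factor in Lemma B.1, we get
$$\mathbb E(1-Q_j)\le\tfrac2{25}+11\alpha_j^2\lambda^2\le\tfrac1{10}\qquad(j\ge\zeta k).\tag{B.6}$$

**Conclusion.** The quantity $1-\varphi_j\mathbb EQ_j$ is at most $2$, and also at most $(1-\varphi_j)+\mathbb E(1-Q_j)$. Therefore (B.4)–(B.6) imply
$$\sum_j\omega_j\varphi_j(\alpha_j\lambda)\,\mathbb EQ_j\ge\Omega/2.$$
Set $b=\lambda^{1-2\beta}\Omega/4\asymp\varepsilon$. Lemma B.1 gives
$$\mathbb EX_k\ge b,\qquad \|X_k\|_2\le2b+O(k^{-1/2})\le3b.$$
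By (B.1), $\mathbb P(X_k\ge b/2)\ge1/36$. Since $X_k=x_k-x_k^\circ$, at least one of the events $\{|x_k|\ge b/4\}$ and $\{|x_k^\circ|\ge b/4\}$ has probability at least $1/72$. So the wave instance or the trivial instance satisfies the claim. ∎

### B.4. Proof of Proposition 3.4

Define a 1-Lipschitz function $s$ as follows. For each $b\in\{2^{-n}:n\ge1\}$, let $s(x)=x-b$ when $|x-b|\le b/8$, and let $s$ return linearly to zero at $|x-b|=b/4$. These intervals are disjoint, and we set $s=0$ elsewhere. The function $W=\operatorname{sgn}(s)|s|^\beta$ satisfies $|W|\le1$ and $[W]\le2$.

Let $\epsilon_k$, $k\ge-1$, be independent uniform signs. Put $Z_k=(\epsilon_{k-1},\epsilon_k)$ and
$$g(x,Z_k)=x+4(\epsilon_k-\epsilon_{k-1})+\epsilon_{k-1}W(x).$$
This is a scalar instance. Set $y_k=x_k+4\alpha_k\epsilon_{k-1}$. Since $0\le\alpha_k-\alpha_{k+1}\le\alpha_k^2/2$,
$$y_{k+1}\ge(1-\alpha_k)y_k-\alpha_k\epsilon_{k-1}W(x_k)-6\alpha_k^2.\tag{B.7}$$

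Let $b_k$ be the largest $2^{-n}$ not exceeding $\alpha_k^\beta/2$. This sequence is nonincreasing. The condition on $\alpha_0$ gives
$$b_k>\alpha_k^\beta/4\ge48\alpha_k,\qquad b_k+8\alpha_k\le\alpha_k^\beta\le1.$$
We show by induction that $y_k\ge b_k$. Initially, $y_0\ge1/2\ge b_0$. For the induction step, write $b=b_k$ and $\alpha=\alpha_k$.

- If $b\le y_k\le b+2\alpha$, then $2\alpha\le|x_k-b|\le6\alpha\le b/8$, and $x_k-b$ has sign $-\epsilon_{k-1}$. By (B.7), $y_{k+1}\ge b+\alpha(\alpha^\beta-b-6\alpha)\ge b$.
- If $y_k>b+2\alpha$, then $|W|\le1$ and (B.7) give $y_{k+1}\ge b+\alpha(1-b-8\alpha)\ge b$.

Thus $y_{k+1}\ge b_k\ge b_{k+1}$. It follows that $x_k\ge\alpha_k^\beta/4-4\alpha_k\ge\alpha_k^\beta/5$ for all $k$. ∎

## Appendix C. Stepsize-related results

**Lemma C.1.** *Let $w_{j,k}=\alpha_j\prod_{i=j+1}^{k-1}(1-L\alpha_i)$ for $j<k$.*

*(a) Let $\lambda\in[\mu,L]$, and let $z_k,\epsilon_k\ge0$ with $t_k\epsilon_k$ nondecreasing. If $z_{j+1}\le(1-\lambda\alpha_j)z_j+\lambda\alpha_j\epsilon_j$ for $j<k$, then $z_k\le z_0(K_0/t_k)^{\lambda a}+2\epsilon_k$.*

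*(b) For $0\le b\le1$,*
$$\sum_{j<k}w_{j,k}\le\frac1L,\qquad\sum_{j<k}w_{j,k}^2\le\frac{2\alpha_k}L,\qquad\sum_{j<k}w_{j,k}t_j^{-b}\le\frac{2t_k^{-b}}L.$$

*(c) We have $w_{j,k}\asymp t_j^{aL-1}t_k^{-aL}$, with constants depending only on $a$ and $L$.*

*Proof.* Since $\lambda a\ge2$, Bernoulli's inequality gives $1-\lambda\alpha_j\le(t_j/t_{j+1})^{\lambda a}$. Also,
$$2(1-\lambda\alpha_j)\epsilon_j+\lambda\alpha_j\epsilon_j\le2\epsilon_j(1-1/t_j)\le2\epsilon_j\,t_j/t_{j+1}\le2\epsilon_{j+1}.$$
Part (a) follows by induction.

The first bound in (b) is a telescoping sum. The other two follow from (a) with $\lambda=L$ and $z_0=0$, taking $\epsilon_j=\alpha_j/L$ and $\epsilon_j=t_j^{-b}/L$ respectively.

For (c), use $|\log(1-x)+x|\le x^2$ on $[0,1/2]$ and compare $\sum_i1/t_i$ with an integral. ∎
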